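# A Short Proof of the Steady-State Policy Synthesis Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Steady-State Policy Synthesis (SSPS) asks for a stationary stochastic policy in a finite Markov Decision Process (MDP) that induces an irreducible Markov chain, respects given bounds on steady-state probabilities, and maximizes average reward. Velasquez characterized its feasibility by a linear program with flow variables and strict inequalities, and concluded that SSPS is in **P**. We give short, complete proofs of both statements. The characterization, which requires at least two states, follows from one inequality across a cut and one explicit formula for the flows. The polynomial-time bound, for rational input, needs no flows: it suffices to average solutions of ordinary linear programs and test a graph for strong connectivity. The same test decides whether the optimal reward is attained, which is not always the case.

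## 1 Introduction

Many requirements on an autonomous agent concern the fraction of time that it spends in certain states. When the agent's policy induces an irreducible Markov chain, these fractions are given by the unique stationary distribution of the chain. Akshay *et al.* [2013] studied how to control this distribution in ergodic MDPs, where irreducibility is automatic. Velasquez [2019] allowed arbitrary finite MDPs and made irreducibility a requirement on the policy. The main theorem of that paper (its Theorem 2) states that a suitable policy exists exactly when a program with eleven families of constraints is feasible. Its Corollary 1 places SSPS in **P**.

The original proof follows a flow inductively from state to state and then repeats the argument for a second flow on the reversed graph. In the converse direction, it asserts that suitable flows exist without constructing them.

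This paper makes two contributions. The first is a simpler proof of the theorem, for the unchanged program and every finite MDP with at least two states. (With one state, the statement is false for a trivial reason.) The proof rests on the observation that the edge capacities in the program already form a circulation. One direction is then a single inequality, and the other follows by subtracting paths from that circulation. The second contribution is a proof of polynomial-time solvability, for rational input, that does not use the flow program. It is exact, and it also detects instances that have feasible policies but no optimal one.

Sections 2 and 3 fix notation and review earlier work. Section 4 defines SSPS and translates policies into points of a polytope. Section 5 proves the main theorem and Section 6 the complexity bound. Section 7 compares the proofs with the original ones, and Section 8 concludes.

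## 2 Preliminaries

We use the model of [Velasquez, 2019].

**Definition 1 (Labeled MDP (LMDP)).** *An LMDP consists of a finite nonempty state set $S$, a finite nonempty action set $A(s)$ for each $s\in S$, a probability distribution $T(\cdot|s,a)$ on $S$ and a reward $R(s,a)\in\mathbb R$ for each $a\in A(s)$, and finitely many steady-state specifications $(L_i,[l_i,u_i])$ with $L_i\subseteq S$. Its edge set is*
$$T^{\rm rel}=\{(s,t): s\ne t \text{ and } T(t|s,a)>0 \text{ for some } a\in A(s)\}.$$

**Definition 2 (Policy, Recurrence).** *A policy $\pi$ assigns to each state $s$ a distribution $\pi(\cdot|s)$ on $A(s)$. It induces the Markov chain $\mathcal M_\pi$ with transition probabilities $T_\pi(t|s)=\sum_a\pi(a|s)T(t|s,a)$. The graph of $\mathcal M_\pi$ has vertex set $S$ and an edge $(s,t)$ whenever $s\ne t$ and $T_\pi(t|s)>0$. The chain is recurrent if this graph is strongly connected.*

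Thus "recurrent" means irreducible, as it does in the original theorem. We use two standard results. The second is needed only in Section 6.

**Fact 1** [Levin *et al.*, 2009, Section 1.5]**.** *A finite irreducible Markov chain has exactly one stationary distribution, and it is positive at every state.*

For a recurrent chain $\mathcal M_\pi$, this is the steady-state distribution $\Pr^\infty_\pi$.

**Fact 2** [Khachiyan, 1979]**.** *Given a rational linear objective and a bounded polyhedron defined by rational equations and non-strict inequalities, one can in polynomial time find a rational maximizer or report that the polyhedron is empty.*

Let $h$ be a real function on the edges of a directed graph on $S$. For $U\subseteq S$, write $\mathrm{in}_h(U)$ and $\mathrm{out}_h(U)$ for the sums of $h$ over the edges entering and leaving $U$. We abbreviate $\{s\}$ to $s$. Edges with both ends in $U$ cancel, so
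$$\sum_{s\in U}\big(\mathrm{in}_h(s)-\mathrm{out}_h(s)\big)=\mathrm{in}_h(U)-\mathrm{out}_h(U).\tag{1}$$
We call $h\ge0$ a *circulation* if $\mathrm{in}_h(s)=\mathrm{out}_h(s)$ for every state $s$. By (1), a circulation has $\mathrm{in}_h(U)=\mathrm{out}_h(U)$ for every $U$.

## 3 Related Work

Linear programs over state-action frequencies go back to Manne [1960] and are developed in [Derman, 1970] and [Altman, 1999]. Theorem 1 below is this classical correspondence, which we prove for completeness. The SSPS problem, the flow program, the equivalence in Theorem 2 and the claim of membership in **P** are due to Velasquez [2019], the closest earlier work.

Later work changes the class of policies. Atia *et al.* [2021] allow transient states and optimize over policies that preserve the edges or classes of the terminal components of the MDP. Křetínský [2021] treats steady-state and temporal specifications together by a reduction to multiple long-run average objectives, as studied by Brázdil *et al.* [2014]. Those policies may use memory and need not induce an irreducible chain on $S$, so that result does not decide the question considered here. Yu *et al.* [2026] show that, in weakly communicating MDPs, stationary policies realize the relative interior of the frequency polytope. In SSPS, the specifications may confine all solutions to its boundary.

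Our tools are classical. Summing over a cut and modifying a flow along paths are basic in network flow theory [Ford and Fulkerson, 1962]. For routing supplies to a root in a strongly connected network, see [Haeupler and Tarjan, 2007]. Averaging to obtain a point of maximal support is folklore. Kosaraju and Sullivan [1988] combine linear programs that identify usable edges with connectivity tests to detect zero-weight cycles, and Section 6 follows that pattern. Our contribution is the use of these tools to shorten and complete the proofs for SSPS.

## 4 Steady-State Policy Synthesis

Consider two states $s_1,s_2$, each with the deterministic actions *stay* and *switch*, and no specifications. Staying in $s_1$ earns reward $1$, and all other rewards are $0$. Suppose a policy switches with probability $\alpha$ in $s_1$ and $\beta$ in $s_2$. Its chain is recurrent exactly when $\alpha,\beta>0$, and its average reward is then $(1-\alpha)\beta/(\alpha+\beta)$. This can be arbitrarily close to $1$ but never equals $1$. An algorithm for SSPS must therefore be able to report that no optimal policy exists.

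**Definition 3 (SSPS).** *A policy $\pi$ is admissible if $\mathcal M_\pi$ is recurrent and $l_i\le\sum_{s\in L_i}\Pr^\infty_\pi(s)\le u_i$ for every $i$. Its value is*
$$\sum_{s\in S}\Pr\nolimits^\infty_\pi(s)\sum_{a\in A(s)}\pi(a|s)R(s,a).$$
*The SSPS problem is to find an admissible policy of maximum value, or to report that there is none.*

The Steady-State Control problem (SSC) and its labeled version (L-SSC), as formulated in [Velasquez, 2019], are special cases. There the MDP is ergodic, so every policy induces a recurrent chain. The rewards are zero, and the specifications prescribe exact probabilities for single states or for disjoint sets of states.

For a nonnegative vector $x=(x_{sa})_{s\in S,\,a\in A(s)}$, put
$$p_x(s)=\sum_a x_{sa},\qquad c_x(s,t)=\sum_a x_{sa}T(t|s,a),\qquad R\cdot x=\sum_{s,a}x_{sa}R(s,a).$$
Let $Q$ be the polytope of vectors with entries in $[0,1]$ that satisfy the following constraints. The Roman numerals are those of program (7) in [Velasquez, 2019].
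$$
\begin{aligned}
&(i)&&\textstyle\sum_{s}c_x(s,t)=p_x(t)&&\forall t\in S\\
&(ii)&&\textstyle\sum_s p_x(s)=1\\
&(xi)&&\textstyle l_i\le\sum_{s\in L_i}p_x(s)\le u_i&&\forall i
\end{aligned}\tag{2}
$$
Let $G_x$ be the graph with vertex set $S$ whose edges are the $e\in T^{\rm rel}$ with $c_x(e)>0$. Call $x$ *connected* if $G_x$ is strongly connected.

**Theorem 1.** *The formula $x_{sa}=\Pr^\infty_\pi(s)\pi(a|s)$ defines a bijection from admissible policies to connected points of $Q$. Its inverse is $\pi(a|s)=x_{sa}/p_x(s)$, and the value of $\pi$ is $R\cdot x$.*

*Proof.* Suppose that $x_{sa}=p(s)\pi(a|s)$ for a policy $\pi$ and a positive function $p$. Then $p_x=p$ and $c_x(s,t)=p(s)T_\pi(t|s)$. Hence $G_x$ is the graph of $\mathcal M_\pi$, constraints $(i)$ and $(ii)$ say that $p$ is a stationary distribution of $\mathcal M_\pi$, and $(xi)$ says that $p$ meets the specifications. By Fact 1, $x$ is a connected point of $Q$ if and only if $\pi$ is admissible and $p=\Pr^\infty_\pi$. In that case the value of $\pi$ is $R\cdot x$.

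It remains to check positivity on both sides. An admissible $\pi$ has $\Pr^\infty_\pi>0$ by Fact 1. A connected $x\in Q$ has $p_x>0$, because every state has an outgoing edge in $G_x$ (or by $(ii)$ if $|S|=1$). So $x$ factors as above with $p=p_x$. ∎

## 5 Recurrence and Steady-State Specifications

Fix any state $r$, called $s_{\rm init}$ in [Velasquez, 2019]. Introduce a variable $f(e)\in[0,1]$ for each edge $e$ of $T^{\rm rel}$, and a variable $f^{\rm rev}(e)\in[0,1]$ for each edge $e$ of the reversed graph. In our notation, program (7) of that paper reads as follows.
$$
\begin{aligned}
&\max&& R\cdot x\quad\text{subject to } x\in Q\text{ and}\\
&(iii)&& f(r,t)=c_x(r,t)&&\forall (r,t)\in T^{\rm rel}\\
&(iv)&& f^{\rm rev}(r,t)=c_x(t,r)&&\forall (t,r)\in T^{\rm rel}\\
&(v)&& f(s,t)\le c_x(s,t)&&\forall (s,t)\in T^{\rm rel}\\
&(vi)&& f^{\rm rev}(s,t)\le c_x(t,s)&&\forall (t,s)\in T^{\rm rel}\\
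&(vii)&& \mathrm{in}_f(s)>\mathrm{out}_f(s)&&\forall s\ne r\\
&(viii)&& \mathrm{in}_{f^{\rm rev}}(s)>\mathrm{out}_{f^{\rm rev}}(s)&&\forall s\ne r\\
&(ix)&& \mathrm{in}_f(s)>0&&\forall s\in S\\
&(x)&& \mathrm{in}_{f^{\rm rev}}(s)>0&&\forall s\in S
\end{aligned}\tag{3}
$$

With one state there are no edges, so $(ix)$ reads $0>0$ even though every policy induces a recurrent chain. The hypothesis $|S|\ge2$, implicit in the original statement, is therefore necessary.

**Theorem 2.** *For every LMDP with $|S|\ge2$ and every choice of $r$, program (3) is feasible if and only if some policy induces a recurrent Markov chain that satisfies the specifications.*

*Proof.* By Theorem 1, it suffices to show that a point $x\in Q$ extends to a feasible solution of (3) if and only if it is connected. Write $c=c_x$. Constraint $(i)$ says that $\sum_s c(s,t)=\sum_s c(t,s)$ for every $t$. Cancelling $c(t,t)$ shows that $c$ is a circulation on $T^{\rm rel}$.

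($\Longrightarrow$) Split $S$ into two nonempty parts, and let $U$ be the part not containing $r$. Summing $(vii)$ over $U$ by (1), and using $0\le f\le c$, gives
$$0<\mathrm{in}_f(U)-\mathrm{out}_f(U)\le \mathrm{in}_c(U)=\mathrm{out}_c(U).\tag{4}$$
So $G_x$ crosses every cut in both directions, and is therefore strongly connected.

($\Longleftarrow$) For each state $s\ne r$, choose a simple path from $s$ to $r$ in $G_x$. Let $k(e)$ be the number of these paths that use the edge $e$, and set
$$f=c-\varepsilon k,\tag{5}$$
with $\varepsilon>0$ so small that $f$ is positive on all edges of $G_x$. On all other edges $f=c=0$. Thus $0\le f\le c\le1$, which gives $(v)$ and the bounds on $f$. No chosen path leaves $r$, which gives $(iii)$. Every state has an incoming edge in $G_x$, which gives $(ix)$. At a state $s\ne r$, the path starting at $s$ leaves once and never enters, while every other path enters as often as it leaves. Since $c$ is a circulation, $\mathrm{in}_f(s)-\mathrm{out}_f(s)=\varepsilon$, which gives $(vii)$.

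The constraints on $f^{\rm rev}$ are the same four constraints for the reverse of $c$. This is again a circulation with strongly connected support, so the same construction supplies $f^{\rm rev}$. ∎

## 6 Complexity

Fact 2 does not apply directly to (3), because some of its inequalities are strict. Nor can they be tightened by a margin that is independent of the instance. To see this, add the specification $(\{s_2\},[0,\eta])$ to the example of Section 4. Admissible policies exist for every $\eta>0$, but every solution of (3) has $\mathrm{in}_f(s_2)\le\eta$. We avoid the issue by working in $Q$ alone. The next proof does not use Section 5.

**Theorem 3.** *Given an explicitly listed LMDP with rational data, one can decide in polynomial time whether an admissible policy exists. If so, one can in polynomial time compute the supremum of the values of admissible policies, decide whether it is attained, and find an optimal policy when it is.*

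*Proof.* Let $P\subseteq Q$ be a nonempty polytope. For each pair $(s,a)$, choose a point of $P$ that maximizes $x_{sa}$, and let $x^P\in P$ be the average of these points. Any coordinate that is positive somewhere on $P$ is positive at $x^P$. Hence $G_x\subseteq G_{x^P}$ for all $x\in P$, and so
$$P\text{ contains a connected point}\iff x^P\text{ is connected}.\tag{6}$$

By Theorem 1 and (6), an admissible policy exists exactly when $Q\neq\emptyset$ and $x^Q$ is connected. Suppose this holds, and put
$$v=\max_{x\in Q}R\cdot x,\qquad F=\{x\in Q:R\cdot x=v\}.$$
For $0<\lambda\le1$, the point $(1-\lambda)x^F+\lambda x^Q$ of $Q$ is connected, since its graph contains $G_{x^Q}$. Its objective value tends to $v$ as $\lambda\to0$. So the supremum is $v$, and optimal policies correspond to connected points of $F$. By (6), one exists exactly when $x^F$ is connected. In that case $\pi(a|s)=x^F_{sa}/p_{x^F}(s)$ is optimal.

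With $m$ state-action pairs, computing $x^Q$, $v$ and $x^F$ takes $2m+1$ linear programs of polynomial size, to which Fact 2 applies. The remaining work is the averaging, two strong connectivity tests, and the divisions that give $\pi$. ∎

**Corollary 1.** *For rational input, SSPS, SSC and L-SSC are solvable in polynomial time.*

## 7 Discussion

Inequality (4) replaces both inductive reachability arguments of the original proof. It uses only $(i)$, $(v)$, $(vii)$ and $f\ge0$. Together with the converse, this shows that for $|S|\ge2$ much of the program is redundant. One can delete all variables $f^{\rm rev}$ and the six families $(iii)$, $(iv)$, $(vi)$, $(viii)$, $(ix)$ and $(x)$ without changing the set of feasible $x$. Formula (5) provides the flows whose existence the original proof asserts.

The complexity result needs only Theorems 1 and 3, which involve no root, flow variables or strict constraints. Strong connectivity survives the addition of edges, so it is enough to test one point of maximal support. The resulting algorithm solves $2m+1$ smaller programs in place of one larger program, and we make no claim that it is faster in practice.

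## 8 Conclusion

For finite LMDPs with at least two states, the flow characterization of SSPS follows quickly from the fact that steady-state edge frequencies form a circulation. For rational input, convexity and ordinary linear programming give an exact polynomial-time algorithm, which also determines whether an optimal policy exists.
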